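\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\guas}{\textbf{GUAS}}
\newcommand{\lf}{\textbf{LF}}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arctanh}{arctanh}

\title{A short proof of the stability conditions\\ for planar switched systems with two Hurwitz modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear system in the plane that switches arbitrarily between two real Hurwitz matrices $A_1,A_2$. Balde, Boscain and Mason classified its stability properties by four coordinate-invariant conditions. We give a short self-contained proof of their theorem, including the marginal cases, the existence of quadratic Lyapunov functions and the explicit growth factor of the worst trajectory. The proof uses neither the Jordan types of the matrices nor the Shorten--Narendra theorem. We also remove a spurious factor $2$ that appears in the arXiv statement of the theorem when one of the matrices has a double eigenvalue.
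\end{abstract}

\section{Introduction}

Given two Hurwitz matrices $A_1,A_2\in\R^{2\times2}$, consider the switched system
\begin{equation}\label{sys}
\dot x(t)=u(t)A_1x(t)+(1-u(t))A_2x(t),\qquad x\in\R^2,
\end{equation}
where $u:[0,\infty)\to\{0,1\}$ is any measurable function. The problem is to decide from $A_1$ and $A_2$ whether \eqref{sys} is globally uniformly asymptotically stable (\guas), only uniformly stable, or unbounded.

Boscain \cite{B} solved it for diagonalizable matrices, and Balde and Boscain \cite{BB} treated the remaining ones. Balde, Boscain and Mason \cite{BBM} then merged the answers into one theorem with four cases, \textbf{S1}--\textbf{S4}. Their proof rests on a list of normal forms, on the Shorten--Narendra criterion for quadratic Lyapunov functions \cite{SN} (see also \cite{CL}), and on \cite{B,BB} for two facts: that a single \emph{worst trajectory} decides stability, and the value of its growth factor $\RR$.

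Other worst-case criteria in the plane, most of them for larger classes of systems, are given in \cite{F,HM,ML,YXL} and recently in \cite{SL}. To deduce the theorem of \cite{BBM} from a criterion of this kind, one must still find the quadratic Lyapunov functions, show from the invariants that the worst trajectory turns around the origin, and compute $\RR$.

The aim of this note is to prove the whole theorem directly. Apart from calculus and linear algebra, we use only Lyapunov's theorem for a single matrix and the separation of convex sets in $\R^3$. After rescaling so that $\det A_1=\det A_2=1$, the argument runs as follows.

\begin{description}
\item[S1:] for each row vector $\ell$, the energy $(\ell x)^2+(\ell A_ix)^2$ does not increase along $\dot x=A_ix$. If there is no common quadratic Lyapunov function, a plane separates the energies of $A_1$ from those of $A_2$. This constrains the signs of the entries of both matrices, and the signs contradict \textbf{S1}.
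\item[S2:] the matrix $e^{\eps A_2}e^{\eps A_1}$ has an eigenvalue larger than $1$ for small $\eps>0$.
\item[S3:] the two matrices share one of their energies.
\item[S4:] in an eigenbasis of $A_2^{-1}A_1$ the worst trajectory switches on the coordinate axes. Completing a square shows that it turns around the origin. One identity in polar coordinates compares it with all other trajectories, and one rational integral gives $\RR$.
\end{description}
No case distinction is made on the commutator or on common eigenvectors. The signs of the discriminants matter only in evaluating that integral.

Several ideas are borrowed. The worst trajectory, its switching on the lines where $A_1x$ and $A_2x$ are parallel, and the use of a convex combination in \textbf{S2} and \textbf{S3} are taken from \cite{B,BB,BBM}. A nonstrict quadratic Lyapunov function for \textbf{S3} is written in normal-form coordinates in \cite{BB,BBM}. Integrating the worst radial growth over the polar angle is a classical method, going back at least to Filippov \cite{F}. Separating cones of Lyapunov functions is also a standard device, see \cite{SMW}. Our contribution is to pair that device with the energies in \textbf{S1}, and to carry out \textbf{S4} by one computation valid for all pairs.

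Section~\ref{s-notions} fixes the terminology and Section~\ref{s-cond} states the theorem. Section~\ref{s-norm} contains the normalization, and Section~\ref{s-proof} the proofs of the four cases.

\subsection{Notions of stability}\label{s-notions}

Trajectories are absolutely continuous and satisfy \eqref{sys} almost everywhere. We write $\sigma(t)=2-u(t)$, so that $\dot x=A_{\sigma(t)}x$. By linearity, the usual definitions take the following form.

\begin{definition}
The system \eqref{sys} is
\begin{itemize}
\item \textbf{unbounded} if $|x(t)|\to\infty$ as $t\to\infty$ for some trajectory;
\item \textbf{uniformly stable} if there is $C$ such that $|x(t)|\le C|x(0)|$ for all trajectories and all $t\ge0$;
\item \guas\ if it is uniformly stable and for each $\eps>0$ there is $t_0$ such that $|x(t)|\le\eps|x(0)|$ for all trajectories and all $t\ge t_0$.
\end{itemize}
\end{definition}

\begin{definition}
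A common quadratic Lyapunov function (quadratic \lf) is a positive definite form $x^\top Px$, with $P$ symmetric, such that $A_i^\top P+PA_i$ is negative definite for $i=1,2$.
\end{definition}

\section{Stability conditions for two Hurwitz modes}\label{s-cond}

Throughout, $i\in\{1,2\}$ and $j=3-i$. Put
\begin{gather*}
T_i=\tr A_i<0,\qquad \delta_i=T_i^2-4\det A_i,\qquad D=\sqrt{\det A_1\det A_2},\\
\Gamma=\tfrac12\big(T_1T_2-\tr(A_1A_2)\big),\qquad \Delta=4(\Gamma^2-D^2),\qquad K=\tr(A_1A_2)-\tfrac12T_1T_2.
\end{gather*}
The remaining invariants of \cite{BBM} are needed only in case \textbf{S4}, where the proof will show that they are well defined:
\begin{gather*}
\tau_i=\begin{cases}T_i/\sqrt{|\delta_i|}&\text{if }\delta_i\ne0,\\ T_i/\sqrt{|\delta_j|}&\text{if }\delta_i=0\ne\delta_j,\\ T_i/2&\text{if }\delta_1=\delta_2=0,\end{cases}
\qquad\quad k=\frac{2\tau_1\tau_2}{T_1T_2}\,K,\\[4pt]
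t_i=\begin{cases}
\dfrac\pi2-\arctan\dfrac{T_1T_2(k\tau_i+\tau_j)}{2\tau_1\tau_2\sqrt\Delta}&\text{if }\delta_i<0,\\[10pt]
\arctanh\dfrac{2\tau_1\tau_2\sqrt\Delta}{T_1T_2(k\tau_i-\tau_j)}&\text{if }\delta_i>0,\\[10pt]
\dfrac{\sqrt\Delta}{K\tau_i}&\text{if }\delta_i=0,
\end{cases}\\[4pt]
\RR=\frac{2\Gamma+\sqrt\Delta}{2D}\,e^{\tau_1t_1+\tau_2t_2}.
\end{gather*}

\begin{remark}\rm
For $\delta_i=0$ the arXiv version of \cite{BBM} has $t_i=2\sqrt\Delta/(K\tau_i)$. The factor $2$ is a misprint: it is absent from formula (22) of \cite{BB}, and with it the theorem would be false. For instance,
\[
A_1=\begin{pmatrix}-1&0\\4&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}-1&-4\\0&-1\end{pmatrix}
\]
fall under \textbf{S4}, and the system is unbounded because $e^{A_1}e^{A_2}$ has the eigenvalue $-(7+4\sqrt3)e^{-2}<-1$. The definition above gives $\RR=(9+4\sqrt5)e^{-\sqrt5}\approx1.9$, whereas the extra factor would give $(9+4\sqrt5)e^{-2\sqrt5}\approx0.2$. This is our only change to the statement.
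\end{remark}

\begin{remark}\rm
The exponent in $\RR$ has a shorter expression. Set
\begin{equation}\label{m}
\nu_i=\tfrac12\sqrt{|\delta_i|},\qquad m_i=\frac{2KT_i-\delta_iT_j}{4\sqrt\Delta}=\frac{T_j\det A_i-\Gamma T_i}{\sqrt\Delta}.
\end{equation}
If $\delta_i\neq0$ and $\pm$ is the sign of $-\delta_i$, then $\tau_i=T_i/(2\nu_i)$ and
\[
\frac{T_1T_2(k\tau_i\pm\tau_j)}{2\tau_1\tau_2\sqrt\Delta}=\frac1{\sqrt\Delta}\Big(\frac{KT_i}{2\nu_i}\pm\nu_iT_j\Big)=\frac{m_i}{\nu_i}.
\]
If $\delta_i=0$, then $\sqrt\Delta/K=T_i/(2m_i)$. Hence
\begin{equation}\label{s}
\tau_it_i=\tfrac12T_is_i,\qquad\text{where}\quad
s_i=\begin{cases}
\nu_i^{-1}\big(\frac\pi2-\arctan(m_i/\nu_i)\big)&\text{if }\delta_i<0,\\
\nu_i^{-1}\arctanh(\nu_i/m_i)&\text{if }\delta_i>0,\\
1/m_i&\text{if }\delta_i=0.
\end{cases}
\end{equation}
\end{remark}

\subsection{Statement of the results}

\begin{theorem}[Balde, Boscain, Mason]\label{main}
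Let $A_1,A_2\in\R^{2\times2}$ be Hurwitz.
\begin{description}
\item[S1] If $\Gamma>-D$ and $\tr(A_1A_2)>-2D$, then \eqref{sys} has a quadratic \lf. Both inequalities hold whenever $-D<\Gamma\le D$.
\item[S2] If $\Gamma<-D$, then \eqref{sys} is unbounded.
\item[S3] If $\Gamma=-D$, then \eqref{sys} is uniformly stable and not \guas.
\item[S4] If $\Gamma>D$ and $\tr(A_1A_2)\le-2D$, then \eqref{sys} is \guas\ for $\RR<1$, uniformly stable and not \guas\ for $\RR=1$, and unbounded for $\RR>1$.
\end{description}
\end{theorem}

We also recover the following consequence of \textbf{S1}, stated in \cite{BBM}.

\begin{corollary}\label{cor}
Hurwitz matrices $A_1,A_2\in\R^{2\times2}$ with $\det[A_1,A_2]\ge0$ have a quadratic \lf.
\end{corollary}

\section{Proof of the main results}

\subsection{Normalization}\label{s-norm}

Replace $A_i$ by $\alpha_iA_i$, with $\alpha_i>0$. The trajectories of the two systems correspond under the time change $t\mapsto\int_0^t\alpha_{\sigma(s)}\,ds$, whose slope lies between $\min\alpha_i$ and $\max\alpha_i$. So the stability properties are unchanged, and clearly so are the quadratic \lf s. The quantities $\Gamma$, $D$, $\tr(A_1A_2)$, $\sqrt\Delta$ are multiplied by $\alpha_1\alpha_2$, and $T_i$, $m_i$, $\nu_i$, $1/s_i$ by $\alpha_i$. So the four cases and $\RR$ are unchanged too. We may therefore assume
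\[
\det A_1=\det A_2=D=1 .
\]
The Cayley--Hamilton theorem then gives
\begin{equation}\label{ch}
A_i+A_i^{-1}=T_iI,\qquad \tr(A_2^{-1}A_1)=2\Gamma,\qquad \det(A_1+A_2)=2+2\Gamma .
\end{equation}

\begin{lemma}\label{energy}
For every row vector $\ell$, the form $E_{i,\ell}(x)=(\ell x)^2+(\ell A_ix)^2$ has nonpositive derivative along $\dot x=A_ix$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{energy}.} The derivative is $2(\ell A_ix)\,\ell(I+A_i^2)x=2T_i(\ell A_ix)^2$. \qed

\subsection{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}\label{s-proof}

\noindent\textbf{Proof of S1.}
The second assertion follows from $\tr(A_1A_2)=T_1T_2-2\Gamma>-2\Gamma$.

For the first, let $L_i$ be the open convex cone of symmetric matrices $P$ such that $A_i^\top P+PA_i$ is negative definite. Since $A_i$ is Hurwitz, Lyapunov's theorem says that $L_i$ is nonempty and consists of positive definite matrices. Suppose that $L_1\cap L_2=\emptyset$. Then some linear functional $P\mapsto\tr(YP)$, with $Y$ symmetric, is positive on $L_1$ and negative on $L_2$. It takes both signs on positive definite matrices, so $Y$ is indefinite. Thus $Y=yy^\top-zz^\top$ with $y,z$ independent, and $\tr(YP)=(y+z)^\top P(y-z)$. In the basis $y+z,\ y-z$ the functional is the off-diagonal entry $P_{12}$. In this basis, write
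\[
A_i=\begin{pmatrix}a_i&b_i\\c_i&d_i\end{pmatrix}.
\]

The matrix of $E_{i,\ell}$ lies in the closure of $L_i$, since by Lemma~\ref{energy} its sum with any element of $L_i$ is in $L_i$. For $\ell=(\xi,\eta)$, its off-diagonal entry is
\[
\xi\eta+(a_i\xi+c_i\eta)(b_i\xi+d_i\eta)=a_ib_i\,\xi^2+2a_id_i\,\xi\eta+c_id_i\,\eta^2 .
\]
This form in $(\xi,\eta)$ is therefore positive semidefinite for $i=1$ and negative semidefinite for $i=2$. Its determinant is $a_id_i(b_ic_i-a_id_i)=-a_id_i$, so $a_id_i\le0$. We obtain
\[
b_ic_i\le-1,\qquad a_1b_1,\ c_1d_1\ge0,\qquad a_2b_2,\ c_2d_2\le0 .
\]
Hence, with zeros allowed on the diagonal, the entries have the signs
\[
A_1:\ \pm\begin{pmatrix}+&+\\-&-\end{pmatrix},\qquad A_2:\ \pm\begin{pmatrix}-&+\\-&+\end{pmatrix}.
\]
Now consider
\begin{align*}
\tr(A_1A_2)&=a_1a_2+d_1d_2+b_1c_2+b_2c_1,\\
2\Gamma&=a_1d_2+d_1a_2-b_1c_2-b_2c_1 .
\end{align*}
If $b_1b_2>0$, all four terms of the first sum are nonpositive. If $b_1b_2<0$, all four terms of the second are. So one of the sums is at most
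\[
-|b_1c_2|-|b_2c_1|\le-2\sqrt{b_1c_1b_2c_2}\le-2,
\]
contrary to the hypothesis. Thus $L_1\cap L_2\ne\emptyset$. \qed

\noindent\textbf{Proof of Corollary~\ref{cor}.}
By \eqref{ch},
\[
(A_1+A_2)(I+A_1^{-1}A_2^{-1})=(T_1+T_2)I+[A_1,A_2]A_2^{-1}.
\]
The last term has trace zero. Taking determinants gives a form of Fricke's trace identity,
\[
(2+2\Gamma)\big(2+\tr(A_1A_2)\big)=(T_1+T_2)^2+\det[A_1,A_2].
\]
The two factors on the left have positive product and positive sum $4+T_1T_2$. Both are then positive, and \textbf{S1} applies. \qed

\noindent\textbf{Proof of S2 and S3.}
Use $A_1$ and $A_2$ alternately, each for a time $\eps$. The flow over one period is
\[
M_\eps=e^{\eps A_2}e^{\eps A_1}=I+\eps(A_1+A_2)+O(\eps^2).
\]
If $\Gamma<-1$, then $\det(I-M_\eps)=(2+2\Gamma)\eps^2+O(\eps^3)<0$ for small $\eps>0$. So $M_\eps$ has a real eigenvalue $\mu>1$. The trajectory starting at a corresponding eigenvector satisfies $x(t+2\eps)=\mu x(t)$ and tends to infinity.

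If $\Gamma=-1$, then $A_1+A_2$ is singular. Take $v\ne0$ in its kernel. For each $t>0$ we have $M_{t/n}^n v\to e^{t(A_1+A_2)}v=v$ as $n\to\infty$. So there are trajectories from $v$ that are arbitrarily close to $v$ at time $2t$, and the system is not \guas.

Next take a row vector $\ell\ne0$ with $\ell A_1=-\ell A_2$, so that $E_{1,\ell}=E_{2,\ell}$. This form is positive definite: otherwise $\ell A_1=\mu\ell$ and $\ell A_2=-\mu\ell$ for some real $\mu$, which is impossible for two Hurwitz matrices. By Lemma~\ref{energy} it is nonincreasing along every trajectory, which gives uniform stability. \qed

\noindent\textbf{Proof of S4.}
By \eqref{ch}, the eigenvalues of $A_2^{-1}A_1$ are $\lambda=\Gamma+\frac12\sqrt\Delta>1$ and $1/\lambda$. In a basis of eigenvectors,
\[
A_1=\begin{pmatrix}\lambda a&b/\lambda\\ \lambda c&d/\lambda\end{pmatrix},\qquad
A_2=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad ad-bc=1 .
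\]
Since $\tr(A_1A_2)=\lambda a^2+d^2/\lambda+(\lambda+1/\lambda)bc$ is negative, $bc<0$. Multiplying one basis vector by a nonzero real number, we arrange that $c=-b>0$. Substituting $2\Gamma=\lambda+1/\lambda$ and $\sqrt\Delta=\lambda-1/\lambda$ in \eqref{m}, we find
\begin{equation}\label{mc}
2m_1=d/\lambda-\lambda a,\qquad 2m_2=a-d,\qquad\text{and hence}\quad \delta_i=4(m_i^2-c^2).
\end{equation}

We use polar coordinates $x=r\omega$, with $\omega=(\cos\theta,\sin\theta)^\top$, and denote $d/d\theta$ by a prime. Define $\pi$-periodic functions $p_i,q_i$ by $A_i\omega=p_i\omega+q_i\omega'$. For nonzero trajectories, with $\theta(t)\in\R$ chosen continuously, \eqref{sys} becomes
\[
\dot r/r=p_\sigma(\theta),\qquad \dot\theta=q_\sigma(\theta).
\]
Here $q_i=\det(\omega,A_i\omega)$, that is,
\begin{align*}
q_1&=\lambda c\cos^2\theta+2m_1\cos\theta\sin\theta+(c/\lambda)\sin^2\theta,\\
q_2&=c\cos^2\theta-2m_2\cos\theta\sin\theta+c\sin^2\theta .
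\end{align*}
The worst trajectory will use $A_1$ on $I_1=[0,\pi/2]$ and $A_2$ on $I_2=[\pi/2,\pi]$. The next lemma shows that it crosses both quadrants, and gives the crossing times and the growth.

\begin{lemma}\label{cross}
Under the conditions of \textbf{S4}, $q_i>0$ on $I_i$, the numbers $s_i$ are well defined, and
\[
\int_{I_i}\frac{d\theta}{q_i}=s_i,\qquad
\int_{I_1}\frac{p_1}{q_1}\,d\theta+\int_{I_2}\frac{p_2}{q_2}\,d\theta=\log\RR .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{cross}.}
Using $ad+c^2=1$, we complete the square:
\[
0\ge\lambda\big(\tr(A_1A_2)+2\big)=(\lambda a+d)^2-c^2(\lambda-1)^2 .
\]
Together with \eqref{mc} and $T_i<0$, this gives
\[
2(\lambda-1)m_i=2(\lambda a+d)-(\lambda+1)T_i>-2c(\lambda-1),
\]
so $m_i>-c$. By the arithmetic-geometric mean inequality, $q_i\ge2(c+m_i)|\cos\theta\sin\theta|>0$ in the interior of $I_i$. At the endpoints $q_i>0$ because $c>0$.

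The substitutions $w=m_1+(c/\lambda)\tan\theta$ on $I_1$ and $w=m_2-c\cot\theta$ on $I_2$ give
\[
\int_{I_i}\frac{d\theta}{q_i}=\int_{m_i}^\infty\frac{dw}{w^2+c^2-m_i^2}=\int_{m_i}^\infty\frac{dw}{w^2-\delta_i/4}.
\]
If $\delta_i\ge0$, then \eqref{mc} and $m_i>-c$ force $m_i\ge c$, and so $m_i>\nu_i$. Thus \eqref{s} is well defined in all cases, and $s_i$ is the value of the last integral.

Finally, $q_i'=\det(\omega',A_i\omega)+\det(\omega,A_i\omega')=-p_i+(T_i-p_i)$, so
\[
\frac{p_i}{q_i}=\frac{T_i}{2q_i}-\frac12(\log q_i)' .
\]
Across $I_1$ the function $q_1$ goes from $\lambda c$ to $c/\lambda$, while $q_2=c$ at both ends of $I_2$. The sum of the two integrals is therefore $\frac12(T_1s_1+T_2s_2)+\log\lambda$, which is $\log\RR$ by \eqref{s}. \qed

Start from $(1,0)^\top$ and use periodically $A_1$ for a time $s_1$ and $A_2$ for a time $s_2$. By Lemma~\ref{cross}, this trajectory satisfies
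\[
x(t+s_1+s_2)=-\RR\,x(t).
\]
So the system is unbounded if $\RR>1$, and is not \guas\ if $\RR=1$.

It remains to bound an arbitrary nonzero trajectory when $\RR\le1$. Both $q_1$ and $q_2$ are positive near the multiples of $\pi$, so $\theta(t)$ cannot pass any such multiple downwards. Hence $\theta(t)-\theta(0)=n\pi+\beta$ with an integer $n\ge0$ and $|\beta|<\pi$. It follows that, for every continuous $\pi$-periodic function $g$,
\begin{equation}\label{per}
\int_0^\pi g\,d\theta\le0\quad\Longrightarrow\quad\int_{\theta(0)}^{\theta(t)}g\,d\theta\le\int_0^\pi|g|\,d\theta .
\end{equation}

Let $f$ be the $\pi$-periodic function equal to $p_i/q_i$ on $I_i$, and put $h_i=p_i-fq_i$. The identity
\[
p_1q_2-p_2q_1=\det(A_1\omega,A_2\omega)=\sqrt\Delta\,\cos\theta\sin\theta
\]
shows that $f$ is well defined and continuous, and that
\[
h_i=0\ \text{ on }I_i,\qquad h_i=-\sqrt\Delta\,|\cos\theta\sin\theta|/q_j\ \text{ on }I_j .
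\]
Thus $h_i\le0$ everywhere. Moreover $h_i<0$ on the compact set $\{\theta\in[0,\pi]:q_i\le0\}$, which lies in the interior of $I_j$. Consequently $h_i-\eps q_i<0$ everywhere, for all sufficiently small $\eps>0$.

Along the trajectory we have, almost everywhere,
\[
\frac{d}{dt}\log r=\big(f(\theta)+\eps\big)\dot\theta+(h_\sigma-\eps q_\sigma)(\theta).
\]
If $\int_0^\pi(f+\eps)\,d\theta=\log\RR+\pi\eps\le0$, we can integrate and apply \eqref{per} to get
\[
r(t)\le C_\eps\,e^{\kappa_\eps t}\,r(0),\qquad
C_\eps=\exp\int_0^\pi|f+\eps|\,d\theta,\qquad
\kappa_\eps=\max_{i,\theta}\,(h_i-\eps q_i).
\]
The constants do not depend on the trajectory. If $\RR=1$, take $\eps=0$: then $\kappa_0=0$ and the system is uniformly stable. If $\RR<1$, take $\eps>0$ small: then $\kappa_\eps<0$ and the system is \guas. \qed

{\small
\begin{thebibliography}{99}

\bibitem{BB} M.~Balde and U.~Boscain. Stability of planar switched systems: the nondiagonalizable case. \emph{Commun. Pure Appl. Anal.}, 7(1):1--21, 2008. Formula numbers refer to arXiv:math/0610401.

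\bibitem{BBM} M.~Balde, U.~Boscain, and P.~Mason. A note on stability conditions for planar switched systems. arXiv:0809.3768, 2008.

\bibitem{B} U.~Boscain. Stability of planar switched systems: the linear single input case. \emph{SIAM J. Control Optim.}, 41(1):89--112, 2002.

\bibitem{CL} N.~Cohen and I.~Lewkowicz. A pair of matrices sharing common Lyapunov solutions: a closer look. \emph{Linear Algebra Appl.}, 360:83--104, 2003.

\bibitem{F} A.~F. Filippov. Stability conditions of homogeneous systems with arbitrary switches of the operating modes. \emph{Avtomat. i Telemekh.}, (8):48--55, 1980. Translated in \emph{Autom. Remote Control}, 41(8):1078--1085.

\bibitem{HM} D.~Holcman and M.~Margaliot. Stability analysis of second-order switched homogeneous systems. \emph{SIAM J. Control Optim.}, 41(5):1609--1625, 2003.

\bibitem{ML} M.~Margaliot and G.~Langholz. Necessary and sufficient conditions for absolute stability: the case of second-order systems. \emph{IEEE Trans. Circuits Syst. I}, 50:227--234, 2003.

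\bibitem{SL} I.~O. Shevchenko and X.~Liu. Stability and bifurcations of planar switched linear and homogeneous systems. arXiv:2607.12189, 2026.

\bibitem{SMW} R.~Shorten, O.~Mason, and K.~Wulff. Convex cones, Lyapunov functions, and the stability of switched linear systems. In \emph{Switching and Learning in Feedback Systems}, Lecture Notes in Comput. Sci. 3355, pages 31--46. Springer, 2005.

\bibitem{SN} R.~Shorten and K.~Narendra. Necessary and sufficient conditions for the existence of a common quadratic Lyapunov function for two stable second order linear time-invariant systems. In \emph{Proc. American Control Conf.}, pages 1410--1414, 1999.

\bibitem{YXL} Y.~Yang, C.~Xiang, and T.~H. Lee. Sufficient and necessary conditions for the stability of second-order switched linear systems under arbitrary switching. \emph{Internat. J. Control}, 85(12):1977--1995, 2012.

\end{thebibliography}
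}

\end{document}
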